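\documentclass[a4paper,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\dom}[1]{\mathcal{#1}}
\newcommand{\Xvec}{\mathbf{X}}
\newcommand{\Yvec}{\mathbf{Y}}
\newcommand{\Pvec}{\mathbf{P}}
\newcommand{\Amat}{\mathbf{A}}
\newcommand{\lossrate}{\bar{H}(\Xvec|\Yvec)}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Information Loss Bounds for Graph-Based Markov Lumpings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the $N$ states of a stationary, irreducible, aperiodic Markov chain be lumped into $M$ classes, such that every state has at most one transition of probability above $\eps\le 1/2$ into each class. We show that the information loss rate is at most $(N-M)H_2(\eps)$, where $H_2$ is the binary entropy function. The proof is a single observation: the chain can be recovered from its first state, the lumped process, and $N-M$ bits per time step, each of which is set with probability at most $\eps$. The lossless and the lossy lumping results of Geiger and Hofer-Temmel both follow, the latter with a smaller bound. We also obtain their asymptotic alphabet size for lumpings of blocks by direct counting.
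\end{abstract}

\section{Introduction}

Merging states is one of the simplest ways to shrink a Markov model. Its cost can be measured by the information loss rate, i.e., the entropy rate of the chain minus that of the merged, or \emph{lumped}, process. Geiger and Temmel characterized the lumpings for which this cost is zero~\cite[Thm.~1]{GT14}. They also gave a sufficient condition, the \emph{single entry} property, which asks that no state has two possible successors in the same class~\cite[Def.~10, Prop.~11]{GT14}.

Geiger and Hofer-Temmel~\cite{GHT} connected this condition to the zero-error side information problem of Witsenhausen~\cite{Wit}. Their main result has two parts. Clique partitions of a graph derived from the chain are lossless lumpings~\cite[Cor.~1]{GHT}. If the graph is built after discarding all transitions of probability at most $\eps<1/N$, then a partition of the $N$ states into $M$ cliques loses at most $(N-M)\eps(1-\log\eps)\le NH_2(\eps)$ nats per step~\cite[Prop.~3]{GHT}. Their proof of the second part uses the chain rule to pass to the entropy of the current state given its class and its predecessor. It then expands this entropy in the posterior probabilities within each class, and estimates the dominant term, the small terms, and the normalizing constants separately. The survey~\cite[Sec.~3.2.1]{Survey} refers to~\cite{GHT} for this bound, and we know of no other proof.

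In Section~\ref{sec:bound}, we obtain both parts from one inequality, whose proof involves no posterior probabilities at all. We describe what the lumping forgets by a family of rarely set bits, and add up their entropies. This gives the smaller bound $(N-M)H_2(\eps)$, for every $\eps\le1/2$. In Section~\ref{sec:blocks}, we treat the optimal alphabet size for lumpings of blocks~\cite[Prop.~4]{GHT}. There, an injection replaces the appeal in~\cite{GHT} to the source coding converse and to a chain of maximal entropy rate. All proofs are in Section~\ref{sec:proofs}; they use no result of~\cite{GHT}.

The ingredients have precedents. Paying for a wrong guess with an indicator variable is the idea behind Fano's inequality~\cite[Ch.~2]{CT}. Describing a sequence relative to a predictor which the decoder can rerun goes back to Shannon~\cite{Sha51}. Geiger and Kubin bounded the information loss rate of a piecewise bijective function by the entropy rate of the process that records the branch in use~\cite[Prop.~4]{GK}. For $\eps=0$, our decoder is the recursive one described in~\cite[Sec.~III]{GHT}, and we claim nothing new for this case. Our contribution is the choice of auxiliary bits that extends this decoder to $\eps>0$ and makes the estimates of~\cite[Sec.~VI-B]{GHT} unnecessary.

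\section{Preliminaries on Lumpings and Their Graphs}
\label{sec:prel}

Logarithms are natural and $0\log0:=0$. The binary entropy function $H_2(p):=-p\log p-(1-p)\log(1-p)$ is increasing on $[0,1/2]$. If finitely valued random variables are such that $U$ is almost surely a function of $(V,W_1,\dots,W_k)$, then
\begin{equation}\label{eq:basic}
 H(U|V)\le H(W_1,\dots,W_k|V)\le\sum_{l=1}^k H(W_l)\,,
\end{equation}
see~\cite[Ch.~2]{CT}. Together with $H(W)\le\log N$ for a variable with $N$ values, this is all the information theory we need.

Throughout, $\Xvec=(X_n)_{n\ge1}$ is a stationary, irreducible, aperiodic Markov chain on $\dom{X}=\{1,\dots,N\}$ with transition matrix $\Pvec$. In particular, every state has positive probability. We take $N\ge2$, since for $N=1$ there is nothing to lump. A state $x$ \emph{accesses} $x'$, if $P_{x,x'}>0$. We write $X_1^n$ for $(X_1,\dots,X_n)$.

A \emph{lumping function} is a surjection $g\colon\dom{X}\to\{1,\dots,M\}$. Its \emph{classes} are the $M$ preimages $g^{-1}(y)$, and the lumped process $\Yvec$ is given by $Y_n:=g(X_n)$. The information loss rate is
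\begin{equation}
 \lossrate:=\lim_{n\to\infty}\frac1n H(X_1^n|Y_1^n)=\bar H(\Xvec)-\bar H(\Yvec)\,.
\end{equation}

\begin{definition}[{cf.~\cite[Defs.~1, 3, 4]{GHT}}]\label{def:graphs}
For $0\le\eps<1$, the \emph{$\eps$-characteristic graph} $(\dom{X},E_\eps)$ joins two distinct states $x_1,x_2$, unless some state $x$ has both $P_{x,x_1}>\eps$ and $P_{x,x_2}>\eps$. For $\eps=0$, it is called the \emph{characteristic graph}. The \emph{confusion graph} $(\dom{X},E_g)$ joins two distinct states, if they lie in the same class.
\end{definition}

Thus, $E_g\subseteq E_\eps$ says that the classes form a clique partition of the $\eps$-characteristic graph. Spelled out, this means:
\begin{equation}\label{eq:hyp}
 \forall x,y\colon\quad
 \bigl|\{x'\in g^{-1}(y)\colon P_{x,x'}>\eps\}\bigr|\le1\,.
\end{equation}

\section{Graph-Based Lossless and Lossy Lumpings}
\label{sec:bound}

Given the previous state, each class has a natural guess for the current state, namely its most likely member. Only $N-M$ states are not the guess of their class, and by~\eqref{eq:hyp} all of them are unlikely. In Section~\ref{proof:main}, we spend one bit on each of these states and get

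\begin{prop}\label{prop:main}
Let $0\le\eps\le1/2$ and $E_g\subseteq E_\eps$. Then, for all $n\ge1$,
\begin{equation}\label{eq:finite}
 H(X_1^n|Y_1^n)\le\log N+(n-1)(N-M)H_2(\eps)\,.
\end{equation}
Consequently, $\lossrate\le(N-M)H_2(\eps)$.
\end{prop}

The case $\eps=0$ is the lossless part of the result.

\begin{cor}[{\cite[Cor.~1]{GHT}}]\label{cor:lossless}
If $E_g\subseteq E_0$, then $\lossrate=0$.
\end{cor}

The lossy part follows by weakening Proposition~\ref{prop:main}, as we check in Section~\ref{proof:lossy}.

\begin{cor}[{cf.~\cite[Prop.~3]{GHT}}]\label{cor:lossy}
Let $0<\eps\le1/2$ and $E_g\subseteq E_\eps$. Then,
\begin{equation}\label{eq:first}
 \lossrate\le(N-M)\,\eps(1-\log\eps)\,.
\end{equation}
If moreover $\eps\le1/N$, then
\begin{equation}\label{eq:second}
 (N-M)\,\eps(1-\log\eps)\le NH_2(\eps)\,.
\end{equation}
\end{cor}

In~\cite{GHT}, both inequalities are stated for $\eps<1/N$, and~\eqref{eq:first} also for $\eps<1/e$. As $N\ge2$, Corollary~\ref{cor:lossy} covers both ranges.

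\begin{example}
As in~\cite[Ex.~4]{GHT}, let a chain on two states switch its state with probability $0<\eps\le1/2$, and let $g$ be constant. Here $N-M=1$, and the single bit per step can be taken to record whether the chain switched. The loss rate is $H_2(\eps)$. Hence, the bound on the rate in Proposition~\ref{prop:main} is attained, while~\eqref{eq:first} is strict.
\end{example}

The proof of~\eqref{eq:finite} needs neither stationarity nor the Markov property. It applies to every process on $\dom{X}$ that satisfies $\Pr(X_i=x'|X_{i-1}=x)=P_{x,x'}$ whenever the condition has positive probability.

\section{A Counting Perspective on Lumpings of Blocks}
\label{sec:blocks}

Cutting $\Xvec$ into consecutive blocks of length $K$ gives a Markov chain on $\dom{X}^K$. Let $\dom{S}_K$ be the set of \emph{realizable} blocks, i.e., those of positive probability. These are the walks with $K$ vertices in the transition graph of $\Xvec$. A block $w\in\dom{S}_K$ accesses a block $u$, iff the concatenation $wu$ is again a walk. As in~\cite{GHT}, unrealizable blocks are accessed from nowhere.

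Let $M_K$ be the size of a smallest clique partition of the characteristic graph of the blocked chain. Equivalently, $M_K$ is the least number of values of a function on $\dom{X}^K$ that separates any two blocks accessed from a common block. Let $\Amat$ be the $0$--$1$ adjacency matrix of the transition graph of $\Xvec$, and let $\lambda$ be its spectral radius, which is its largest eigenvalue~\cite[Thm.~8.3.1]{HJ}. Section~\ref{proof:blocks} contains the proof of

\begin{prop}[{cf.~\cite[Prop.~4]{GHT}}]\label{prop:blocks}
For all $K\ge1$,
\begin{equation}\label{eq:sandwich}
 |\dom{S}_K|/N\le M_K\le|\dom{S}_K|\,.
\end{equation}
Consequently, $\lim_{K\to\infty}(\log M_K)/K=\log\lambda$.
\end{prop}

The upper bound and the limit are those of~\cite{GHT}. The lower bound adds that, at every block length, a clique partition saves at most a factor $N$ over listing the realizable blocks. Its proof is a variant of the out-degree bound in~\cite[Prop.~3]{GT13} and~\cite[Prop.~2]{GHT}. Walks are also counted in the proof of~\cite[Cor.~1]{GT13}, to show that a lossless lumping has at least $\lambda$ classes.

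\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:main}}
\label{proof:main}

For each state $x$, mark in every class one state $x'$ that maximizes $P_{x,x'}$. List the unmarked states as $r_1(x),\dots,r_{N-M}(x)$. By~\eqref{eq:hyp}, $P_{x,r_j(x)}\le\eps$ for all $x$ and $j$.

For $2\le i\le n$ and $1\le j\le N-M$, let $B_{i,j}$ be the indicator of the event $X_i=r_j(X_{i-1})$. Whatever the value of $X_{i-1}$, this event has probability at most $\eps\le1/2$. Hence, $H(B_{i,j})\le H_2(\eps)$.

If $B_{i,j}=1$ for some $j$, then $X_i=r_j(X_{i-1})$. Otherwise, $X_i$ is the state marked for $X_{i-1}$ in the class $g^{-1}(Y_i)$. By induction on $i$, the sequence $X_1^n$ is therefore a function of $Y_1^n$, $X_1$, and the $(n-1)(N-M)$ bits $B_{i,j}$. Now~\eqref{eq:basic} gives~\eqref{eq:finite}. Dividing by $n$ and letting $n\to\infty$ bounds the rate.\qed

\subsection{Proof of Corollary~\ref{cor:lossy}}
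\label{proof:lossy}

We have $\eps\le-\log(1-\eps)\le\eps/(1-\eps)$. Multiplying by $1-\eps$ and adding $-\eps\log\eps\ge0$ shows that
\begin{equation}
 (1-\eps)\,\eps(1-\log\eps)\le H_2(\eps)\le\eps(1-\log\eps)\,.
\end{equation}
The right inequality and Proposition~\ref{prop:main} give~\eqref{eq:first}. The left inequality gives~\eqref{eq:second}, because $\eps\le1/N$ implies $N-M\le N-1\le N(1-\eps)$.\qed

\subsection{Proof of Proposition~\ref{prop:blocks}}
\label{proof:blocks}

Give the realizable blocks distinct labels, and reuse one of these labels for all other blocks. Only realizable blocks are accessed, whence $M_K\le|\dom{S}_K|$.

Conversely, let $g_K$ be an optimal function, and let $u\ne v$ be realizable blocks with the same first state $u_1=v_1$. By stationarity, some realizable block $w$ accesses $u$. Since $u_1=v_1$, it also accesses $v$, so $g_K(u)\ne g_K(v)$. Thus, $u\mapsto(u_1,g_K(u))$ is injective on $\dom{S}_K$, and $|\dom{S}_K|\le NM_K$.

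Finally, $|\dom{S}_K|=\|\Amat^{K-1}\|$, where $\|\cdot\|$ is the sum of the absolute values of the entries. Gelfand's formula states that $\|\Amat^k\|^{1/k}$ tends to the spectral radius of $\Amat$, for every matrix norm~\cite[Cor.~5.6.14]{HJ}. Hence, $|\dom{S}_K|^{1/K}\to\lambda$, and the limit follows from~\eqref{eq:sandwich}.\qed

\end{document}
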